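# A SHORT PROOF THAT CROSS-VALIDATION IS OPTIMAL FOR KERNEL *M*-ESTIMATION

Claude

*Autonomous unpublished manuscript*

The cross-validatory choice of both the window width and Huber's robustness parameter for a kernel $M$-estimate is reconsidered. We give a short, complete proof of the theorem of Hall and Jones on which its asymptotic optimality rests. Their expansion of arbitrarily high order is replaced by a first-order stability bound and a telescoping sum over interleaved subsamples. The proof yields an explicit range for the robustness parameter. It also shows that the accompanying squared error formula needs a correction when the kernel is asymmetric.

*Key words and phrases.* Cross-validation, Huber's $\psi$-function, kernel regression, stability.

## 1. Introduction and summary

Kernel $M$-estimation combines local averaging with resistance to outliers [Härdle and Gasser (1984)]. Given data $(x_i,Y_i)$, $1\le i\le n$, the estimate $\hat m(x)$ of the regression function $m(x)$ is a root in $\theta$ of

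$$H(x,\theta)=\sum_{j=1}^n a_j(x)\psi(Y_j-\theta),\qquad a_j(x)=(nh)^{-1}K\{(x-x_j)/h\}.\tag{1.1}$$

We take $\psi$ from Huber's (1964) family. Its scale does not affect $\hat m$, and the choice

$$\psi(u)=\psi_c(u)=\frac{\max\{-c,\min(u,c)\}}{\min(c,1)}\quad(0<c\le\infty),\qquad \psi_0(u)=\operatorname{sgn}u,$$

covers the whole range from the median to the mean. A root of the nonincreasing function $H(x,\cdot)$ means a point with $H\ge0$ to its left and $H\le0$ to its right. If there are several, any may be used.

Hall and Jones (1990) proposed choosing $h$ and $c$ together by cross-validation, with the aim of minimising

$$S=S(h,c)=n^{-1}{\sum}'\{\hat m(x_i)-m(x_i)\}^2,$$

where $\sum'$ runs over the $i$ with $x_i$ in a fixed bounded interval $(s,t)$. Their main result is Theorem 3.1, both in their numbering and in ours. It says that, apart from a term free of $h$ and $c$, the cross-validatory criterion equals $S+o(r)$ uniformly, where $r=(nh)^{-1}+h^4$.

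The difficulty lies in showing that $n^{-1}\sum'\{\hat m_i(x_i)-m(x_i)\}\varepsilon_i=o(r)$, where $\hat m_i$ omits the $i$th observation and $\varepsilon_i$ is the $i$th error. The remainder from linearising $\hat m_i$ is too large to be bounded term by term. Hall and Jones therefore expand the reciprocal of a random slope to arbitrarily high order, and appeal to lengthy moment calculations, which they omit, for the term of each order.

We do not expand this sum. Its cancellation comes from two facts: $\hat m_i(x_i)$ involves only $O(nh)$ neighbouring observations, and deleting one of them moves it by little more than $(nh)^{-1}$. Lemma 6.3 turns these facts into the required bound in a few lines. The approximations to the estimator that we need all come from one Newton step, formula (2.2), started at different points. Beyond elementary probability we use only the inequalities of Bernstein and Burkholder.

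The use of stability to study leave-one-out estimates goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). The dyadic telescoping in Lemma 6.3 is that of Bousquet, Klochkov and Zhivotovskiy (2020), who built on Feldman and Vondrák (2019); Yuan and Li (2023) adapted it to stability in $L^p$. Our change is to telescope over residue classes of the ordered design, so that one step exploits both locality and stability. For worst-case bounded differences, Nguyen-Cung and Nguyen (2026) obtain a sharper inequality by a longer argument. Formula (2.2) is a representation in the tradition of Bahadur (1966). Discretising the parameters and comparing the criterion with a mean squared error are standard devices [Stone (1984), Härdle and Marron (1985)].

Later work on cross-validated $M$-estimates does not cover the present problem. Leung (2005) fixes the score function and takes $h$ of order $n^{-1/5}$, while Richter and Dahlhaus (2019) require a thrice differentiable objective function.

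Sections 2 and 3 state the results, and Section 4 gives two examples concerning their hypotheses. Sections 5 and 6 contain the proofs.

## 2. Squared error properties

Let $Y_i=m(x_i)+\varepsilon_i$, where all the $x_i$ and $\varepsilon_i$ are independent, with respective densities $g$ and $f$. Throughout we assume the conditions of Hall and Jones's Theorem 3.1, including the moment condition that they impose in order to allow $c=\infty$:

- **(C1)** $K\ge0$ is Hölder continuous and vanishes outside some $[-A,A]$, with $\int K=1$ and $\int zK(z)\,dz=0$.
- **(C2)** $g$ and $m$ have two bounded continuous derivatives on an open interval containing $[s,t]$, and $g>0$ on $[s,t]$.
- **(C3)** $f$ is even, bounded and continuous near $0$, with $f(0)>0$, and every moment of $\varepsilon$ is finite.

Fix $0<\eta<\frac12$ and let $\mathscr H=[n^{-1+\eta},n^{-\eta}]$. Put

$$N=nh,\qquad \Lambda=n^{\eta/10},\qquad\text{so that}\quad \min(N,h^{-1})\ge\Lambda^{10}\quad\text{for }h\in\mathscr H.$$

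Define $\zeta(u)=E\psi(\varepsilon+u)$, $\tau_1=\zeta'(0)$ and $\tau_2=E\psi(\varepsilon)^2$. For a set $J$ of indices, let $H_J$ be (1.1) without the terms $j\in J$, and let $\hat m_J$ be a root of it. When $J=\{i\}$ we write $H_i$ and $\hat m_i$. A statement holds *with high probability* if it fails with probability $O(n^{-\lambda})$ for every $\lambda>0$.

**Theorem 2.1.** *Let $\omega=n^{-2}$ if $c\ge\Lambda^{-1}$, and $\omega=\Lambda^3/N$ otherwise. With high probability, uniformly in $x\in[s,t]$, $h\in\mathscr H$, $n^{-1}\le c\le\Lambda$, $|J|\le2$ and $|\theta-m(x)|\le\Lambda^{-1}$,*

$$\hat m_J(x)-m(x)=O(\Lambda^{-3}),\tag{2.1}$$

$$\hat m_J(x)-\theta=\frac{H_J(x,\theta)}{\tau_1g(x)+o(1)}+O(\omega).\tag{2.2}$$

Next put $\kappa_1=\int z^2K(z)\,dz$, $\kappa_2=\int K^2$, $\gamma=m''g+2m'g'$ and

$$B_1=\kappa_2\tau_2\tau_1^{-2}(t-s),\qquad B_2=\tfrac14\kappa_1^2\int_s^t\gamma^2/g,$$

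$$b(x)=\frac1{\tau_1g(x)}\int K(z)\,\zeta\{m(x-hz)-m(x)\}\,g(x-hz)\,dz.$$

**Theorem 2.2.** *Almost surely, uniformly in $h\in\mathscr H$ and $0\le c\le\infty$,*

$$S=\{1+o(1)\}\Big\{B_1N^{-1}+n^{-1}{\sum}'b(x_i)^2\Big\}.\tag{2.3}$$

*Uniformly also in $x\in[s,t]$,*

$$b(x)=\frac{\kappa_1\gamma(x)}{2g(x)}h^2-\rho(x)+o(h^2),\qquad \rho(x)=\tau_1^{-1}\int K(z)\,\zeta\{hzm'(x)\}\,dz.\tag{2.4}$$

*If $K$ is symmetric, then $\rho=0$ and*

$$S=B_1N^{-1}+B_2h^4+o(r).\tag{2.5}$$

*The moment condition is not needed if $c$ is confined to a bounded interval.*

Formula (2.5) is Theorem 2.2 of Hall and Jones. They state it without assuming $K$ symmetric, but in that generality it is false; see Section 4.

## 3. Cross-validation

Let

$$U=n^{-1}{\sum}'\hat m(x_i)m(x_i),\qquad \hat U=n^{-1}{\sum}'\hat m_i(x_i)Y_i .$$

(A stray factor $m(x_i)$ in the printed definition of $\hat U$ has been removed.) The first limit below is the theorem of Hall and Jones, with their exponent $\eta'$ made explicit. Symmetry of $K$ is not assumed.

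**Theorem 3.1.** *Assume* (C1)–(C3), *let $\eta'=\eta/10$, and define $\delta$ by*

$$\hat U=U+n^{-1}{\sum}'m(x_i)\varepsilon_i+\delta .$$

*Then almost surely*

$$\sup_{n^{-\eta'}\le c\le\infty}\ \sup_{h\in\mathscr H}\frac{|\delta|}{(nh)^{-1}+h^4}\to0
\qquad\text{and}\qquad
\sup_{n^{-\eta'}\le c\le\infty}\ \sup_{h\in\mathscr H}\frac{|\delta|}{S}\to0 .$$

**Corollary 3.1.** *Let $(\hat h,\hat c)$ minimise $\mathrm{CV}=n^{-1}\sum'\hat m(x_i)^2-2\hat U$ over $\mathscr H\times[n^{-\eta'},\infty]$. Then $S(\hat h,\hat c)/\inf S\to1$ almost surely, the infimum being over the same set. If $K$ is symmetric and $B_2>0$, the infimum may be taken over $\mathscr H\times[0,\infty]$.*

Indeed, CV differs from $S-2\delta=S\{1+o(1)\}$ by a quantity free of $h$ and $c$, which gives the first assertion. For the second, $B_1$ is a positive continuous function of $c\in[0,\infty]$. So by (2.5), $S(h,c)/S(h,n^{-\eta'})\to1$ uniformly in $h$ and $c\le n^{-\eta'}$. The condition $B_2>0$ is implicit in the corresponding deduction of Hall and Jones.

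The corollary also holds for the criterion $n^{-1}\sum'\{Y_i-\hat m_i(x_i)\}^2$, which by Lemma 6.1 equals $\mathrm{CV}+n^{-1}\sum'Y_i^2+o(N^{-1})$.

## 4. Two examples

The first example shows that symmetry cannot be dropped from (2.5) or from the last sentence of the corollary. Choose $K$ satisfying (C1) with $\kappa_3=\int z|z|K(z)\,dz>0$, for instance by slightly smoothing masses $\frac23$ at $-1$ and $\frac13$ at $2$. Take $f(u)=\frac12e^{-|u|}$ and $\eta<\frac15$. Near $[s,t]=[1,2]$, let $g$ be constant and $m(x)=(\kappa_1/\kappa_3)\log x$. Then $B_2>0$.

At $c=0$ we have $\zeta(u)=u-\frac12u|u|+O(|u|^3)$, so (2.4) gives

$$b=\tfrac12h^2(\kappa_1m''+\kappa_3m'^2)+o(h^2)=o(h^2).$$

Thus (2.5) fails, and $\inf_hS(h,0)=o(n^{-4/5})$. On the other hand, $\zeta'(u)=(1-e^{-c}\cosh u)/\min(c,1)$ for $|u|\le c$. Hence $\rho=O(h^3n^{\eta'})=o(h^2)$ when $c\ge n^{-\eta'}$, and $S$ is at least a constant multiple of $n^{-4/5}$ throughout that range.

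The second example shows that Theorem 3.1 needs some moment condition. Take Cauchy errors, $m=0$, $K(0)>0$, $c=\infty$ and $h=n^{-\eta}$. Then $n\delta=\sum'_i\sum_{j\ne i}w_{ij}\varepsilon_i\varepsilon_j$, where the $w_{ij}\ge0$ are the leave-one-out Nadaraya–Watson weights. Consider a subinterval of $(s,t)$ whose length is a small multiple of $h$. The weights between its design points are of order $N^{-1}$, and its two largest absolute errors $|\varepsilon_i|$, $|\varepsilon_j|$ are of order $N$ in probability. At least one of the four equally likely sign patterns for this pair makes $n|\delta|\ge w_{ij}|\varepsilon_i\varepsilon_j|$. So $|\delta|$ exceeds a constant multiple of $h$ with probability bounded away from zero, although $r=o(h)$.

## 5. Proofs for Section 2

We collect some elementary facts, prove the two theorems, and then supply the two lemmas that they use. Throughout, $n$ is large and all order symbols are uniform in the parameters. The letter $C$ denotes a positive constant depending only on the model, on $\eta$ and on the order $p\ge2$ of any norm involved.

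*The score function.* We have $|\psi(u)|\le1+|u|$ and $|\psi|\le\max(1,c)$. For $c>0$ and $0\le d\le1$,

$$0\le\psi(u+d)-\psi(u)\le\min\{2,\ d/\min(c,1)\}.\tag{5.1}$$

The function $\zeta$ is odd, with $\zeta'(u)=P(|\varepsilon+u|\le c)/\min(c,1)$, or $2f(u)$ when $c=0$. Therefore

$$0\le\zeta'\le C,\qquad |\zeta'(u)-\tau_1|\le\frac{C|u|}{\min(c,1)},\qquad \lim_{u\to0}\sup_c|\zeta'(u)-\tau_1|=0.\tag{5.2}$$

The last statement follows from the second when $c$ is bounded away from $0$, and from uniform continuity of $f$ near $0$ when $c$ is small.

Both $\tau_1$ and $\tau_2$ are positive and continuous on $0\le c\le\infty$, hence bounded away from $0$ and $\infty$. For $|u|\le1$ we have $E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}^2\le2|\zeta(u)|\le C|u|$. So $\operatorname{var}\psi(\varepsilon+u)\to\tau_2$ as $u\to0$, uniformly in $c$.

*Inequalities.* For independent $\xi_j$ with $|\xi_j|\le B$ and $\sum E\xi_j^2\le v$, Bernstein's inequality gives

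$$P\Big\{\Big|\sum(\xi_j-E\xi_j)\Big|>y\Big\}\le2\exp\{-y^2/(2v+2By)\}.$$

For martingale differences $\xi_j$, Burkholder's (1973) inequality followed by Minkowski's gives

$$\Big\|\sum\xi_j\Big\|_p^2\le C\sum\|\xi_j\|_p^2.\tag{5.3}$$

If $\|Z\|_p\le Cz$ for every $p$, then $|Z|\le\Lambda z$ with high probability, by Markov's inequality.

*Grids.* Let $n^{-1}\le c\le\Lambda$. Call a function of $(x,h,c,\theta,\theta')$ *regular* if, whatever the data, it is bounded by $n^C$ and is Hölder continuous with a fixed exponent and constant $n^C$. The functions $a_j(x)$, $\psi(Y_j-\theta)$, $\zeta\{m(x_j)-m(x)\}$ and $1/\tau_1$ are regular. So are the sums, products and expectations formed from them below.

Each of our parameter sets lies in $[-n,n]^5$. It therefore contains a grid of polynomially many points such that moving to the nearest grid point changes these functions by at most $n^{-3}$. Suppose an inequality between regular functions holds with high probability at each parameter value, uniformly. By a union bound over the grid, it then holds with high probability at all values simultaneously, up to an error $O(n^{-3})$.

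**Proof of Theorem 2.1.** Since $\omega\le\Lambda^{-7}$, parts (a) and (b) of Lemma 5.1 show that $H_J(x,\cdot)$ is positive at $m(x)-\Lambda^{-1}$ and negative at $m(x)+\Lambda^{-1}$. It is continuous and nonincreasing, so its roots are zeros lying between these points. Taking $\theta'=\hat m_J(x)$ in (a) gives (2.2). Taking $\theta=m(x)$ in (2.2) and using (b) gives (2.1). □

**Proof of Theorem 2.2.** By Lemma 5.2 and Minkowski's inequality, it suffices to prove (2.3) for $n^{-1}\le c\le\Lambda$.

Here and in Section 6 we condition on the design $\mathscr X=(x_1,x_2,\dots)$. If events $\Omega_n$ hold with high probability, then $E\sum_nn^\lambda P(\Omega_n^c\mid\mathscr X)<\infty$ for every $\lambda$. So for almost every design they also hold with high conditional probability.

For each $n$, relabel the data so that $x_1\le\dots\le x_n$. By Lemma 5.1(d) there is a power of two $L$, with $2\le L\le CN\le n$, such that

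$$a_j(x_i)=0\quad\text{whenever }x_i\in(s,t)\text{ and }|j-i|\ge L.\tag{5.4}$$

For $x_i\in(s,t)$, write $H\{x_i,m(x_i)\}=\chi_i+Z_i$, where $\chi_i$ is the conditional mean, and put

$$W_i=\frac{(\chi_i+Z_i)^2}{\{\tau_1g(x_i)\}^2},\qquad R=n^{-1}{\sum}'EW_i .$$

Parts (c) and (d) of Lemma 5.1 give

$$\chi_i=\tau_1g(x_i)b(x_i)+o(N^{-1/2}),\qquad EZ_i^2=N^{-1}\{\kappa_2\tau_2g(x_i)+o(1)\}.$$

By the strong law, $n^{-1}\sum'g(x_i)^{-1}\to t-s$. Therefore

$$R=\{1+o(1)\}\Big\{B_1N^{-1}+n^{-1}{\sum}'b(x_i)^2\Big\},\qquad nR\ge (Ch)^{-1}\ge\Lambda^{10}/C.\tag{5.5}$$

By (5.3), $\|Z_i\|_{2p}\le CN^{-1/2}$, whence

$$\|W_i-EW_i\|_p^2\le CN^{-1}(N^{-1}+\chi_i^2)\le CN^{-1}EW_i .$$

As in Hoeffding (1963), split the indices into residue classes modulo $2L$. Within each class the $W_i$ are independent, by (5.4). So (5.3) and the Cauchy–Schwarz inequality give

$$\Big\|{\sum}'W_i-nR\Big\|_p^2\le CL{\sum}'\|W_i-EW_i\|_p^2\le CnR.$$

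By Markov's inequality and a grid, with high probability $\sum'W_i-nR=O\{\Lambda(nR)^{1/2}\}=o(nR)$ for all $h$ and $c$. Also, (2.2) with $\theta=m(x_i)$ gives

$$|\hat m(x_i)-m(x_i)|=\{1+o(1)\}W_i^{1/2}+o(N^{-1/2}).$$

Minkowski's inequality and the Borel–Cantelli lemma now show that $S/R\to1$ uniformly, almost surely. This is (2.3).

For (2.4), put $w=-hzm'(x)$. By Taylor's theorem and (5.2), uniformly in $|z|\le A$ and $0\le c\le\infty$,

$$\zeta\{m(x-hz)-m(x)\}=\zeta(w)+\tfrac12\tau_1h^2z^2m''(x)+o(h^2),\qquad \zeta(w)=\tau_1w+o(h).$$

Multiplying by $g(x-hz)=g(x)-hzg'(x)+o(h)$ and integrating against $K$ gives (2.4). If $K$ is even then $\rho=0$, because $\zeta$ is odd, and (2.5) follows from the strong law.

Moments of $\varepsilon$ were used only to bound moments of $\psi(\varepsilon+u)$ and to treat $c>\Lambda$. They are therefore unnecessary when $c$ is bounded. □

**Lemma 5.1.** *With high probability, uniformly over the parameters of Theorem 2.1 and $|\theta'-m(x)|\le\Lambda^{-1}$:*

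(a) $H_J(x,\theta)-H_J(x,\theta')=(\theta'-\theta)\{\tau_1g(x)+o(1)\}+O(\omega)$;

(b) $H_J\{x,m(x)\}=O(\Lambda^{-3})$;

(c) $\sum_ja_j(x)\zeta\{m(x_j)-m(x)\}=\tau_1g(x)b(x)+o(N^{-1/2})$;

(d) $N\sum_ja_j(x)^2=\kappa_2g(x)+o(1)$, *and at most $CN$ design points lie within $Ah$ of $x$.*

**Proof.** In this proof we do not condition on the design. Let $\phi_j=\phi(x_j,\varepsilon_j)$ satisfy $|\phi_j|\le M$ and $E(|\phi_j|\mid x_j)\le Q$ whenever $a_j=a_j(x)>0$, with $\phi_j$, $M$ and $Q$ regular. Then $|a_j\phi_j|\le CM/N$ and $\sum E(a_j\phi_j)^2\le CMQ/N$. Bernstein's inequality and a grid give, with high probability,

$$\sum_{j\notin J}a_j\phi_j=nE(a_1\phi_1)+O\{\Lambda(MQ/N)^{1/2}+\Lambda M/N+n^{-3}\},\tag{5.6}$$

the deleted terms being absorbed in the error. All four statements are cases of (5.6).

For (a), take $\phi_j=\psi(Y_j-\theta)-\psi(Y_j-\theta')$ and $d=|\theta-\theta'|$. By (5.2), the mean is $(\theta'-\theta)\{\tau_1g(x)+o(1)\}$, and we may take $Q=Cd$. On the range $c\ge\Lambda^{-1}$, (5.1) allows $M=\Lambda d$, and the error is $o(d)+O(n^{-3})$. On the remaining range take $M=2$ and use $\Lambda(d/N)^{1/2}\le d/\Lambda+\Lambda^3/N$.

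For (b), take $\phi_j=\psi\{Y_j-m(x)\}$ and $M=Q=\Lambda$. For (c), take $\phi_j=\zeta\{m(x_j)-m(x)\}$ and $M=Q=Ch$. In both cases the mean is $\tau_1g(x)b(x)=O(h)$. The errors are $O(\Lambda^2N^{-1/2})$ and $O(\Lambda hN^{-1/2})$, respectively.

For (d), take $\phi_j=Na_j$ and $M=Q=C$. To count the design points, take $\phi_j=1$ and replace $K$ by a compactly supported Lipschitz majorant of the indicator of $[-A,A]$. □

**Lemma 5.2.** *With high probability, for $x\in[s,t]$, $h\in\mathscr H$ and $|J|\le2$, the roots of $H_J(x,\cdot)$ are the same for all $c\ge\Lambda$. Every root for $c\le n^{-1}$ is within $2/n$ of a root for $c=n^{-1}$. Moving $c$ to the nearest point of $[n^{-1},\Lambda]$ changes $B_1N^{-1}+n^{-1}\sum'b(x_i)^2$ by a factor $1+o(1)$.*

**Proof.** With high probability $\max_j|\varepsilon_j|\le\Lambda/2$. Then for $c\ge\Lambda$ and $|\theta-m(x)|\le\Lambda^{-1}$, no residual of positive weight is truncated by $\psi$. So on this interval $H_J(x,\cdot)$ does not depend on $c\ge\Lambda$. Its values at the two ends have opposite signs, as shown in the proof of Theorem 2.1, and the first assertion follows.

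For $c\le n^{-1}$,

$$\psi_{1/n}(u-2/n)\le\psi_c(u)\le\psi_{1/n}(u+2/n).\tag{5.7}$$

Thus if $\theta$ is a root for $c$, the continuous function $H_J(x,\cdot)$ formed with $\psi_{1/n}$ is nonnegative at $\theta-2/n$ and nonpositive at $\theta+2/n$. This proves the second assertion.

Finally, moving $c$ changes $\zeta$ by $O(n^{-1})$ on $[-1,1]$. For $c\le n^{-1}$ this follows from (5.7). For $c\ge\Lambda$ it holds because $\zeta'$ changes by at most $P(|\varepsilon|>\Lambda-1)$. So $\tau_1b$ changes by $O(n^{-1})$, while $\tau_1$ and $\tau_2$ change by $o(1)$. □

## 6. Proof of Theorem 3.1

By Lemma 5.2 we may assume $\Lambda^{-1}\le c\le\Lambda$, so that $\omega=n^{-2}$. We keep the conditioning and notation of the proof of Theorem 2.2. Since $Y_i=m(x_i)+\varepsilon_i$, we have $\delta=T_1+T_2$, where

$$T_1=n^{-1}{\sum}'\{\hat m_i(x_i)-\hat m(x_i)\}m(x_i),\qquad T_2=n^{-1}{\sum}'\{\hat m_i(x_i)-m(x_i)\}\varepsilon_i .$$

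Lemmas 6.1 and 6.2 give $\delta=o(N^{-1}+\Lambda^{-2}R)$. This is $o(S)$, by (5.5) and (2.3).

The second bound in (5.2), together with $\int zK(z)\,dz=0$, gives $\rho=O(\Lambda h^2)$. Hence $R\le C\Lambda^2r$ by (2.4) and (5.5), and so $\delta=o(r)$ as well. □

**Lemma 6.1.** *Almost surely, uniformly in $h\in\mathscr H$ and $\Lambda^{-1}\le c\le\Lambda$, both $T_1$ and $n^{-1}\sum'\{\hat m_i(x_i)^2-\hat m(x_i)^2\}$ are $o(N^{-1})$.*

**Proof.** At $\theta=\hat m_i(x_i)$ we have $H_i(x_i,\theta)=0$. So by (2.1) and (5.1),

$$NH(x_i,\theta)=K(0)\psi(Y_i-\theta)=K(0)\psi(\varepsilon_i)+O(\Lambda^{-2}).$$

Formula (2.2) now gives

$$N\{\hat m(x_i)-\hat m_i(x_i)\}=\frac{K(0)\psi(\varepsilon_i)}{\tau_1g(x_i)}+o(1)(1+|\varepsilon_i|).\tag{6.1}$$

The average $n^{-1}\sum'\psi(\varepsilon_i)m(x_i)/g(x_i)$ has independent centred terms. By (5.3) and a grid, it is $O(\Lambda n^{-1/2})$ for all $c$, with high probability. Since $n^{-1}\sum|\varepsilon_i|=O(1)$ almost surely, $T_1=o(N^{-1})$. By (2.1) and (6.1), the second quantity equals $2T_1+o(N^{-1})$. □

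**Lemma 6.2.** *Almost surely, uniformly in $h\in\mathscr H$ and $\Lambda^{-1}\le c\le\Lambda$, $T_2=o(\Lambda^{-2}R)$.*

**Proof.** First fix $(h,c)$ and use smallest roots. For $x_i\in(s,t)$, let $u_i$ be $\hat m_i(x_i)-m(x_i)$ truncated to $[-1,1]$, and define $u_i^j$ in the same way from $\hat m_{\{i,j\}}$. For other $i$, let both be zero. By (2.1), with high probability no truncation occurs and $nT_2=\sum\varepsilon_iu_i$. By (5.4), $u_i$ involves only those $\varepsilon_j$ with $0<|j-i|<L$.

Apply (2.2) twice with $J=\{i\}$. At $\theta=\hat m_{\{i,j\}}(x_i)$, the value $H_i(x_i,\theta)$ is a single term of (1.1). At $\theta=m(x_i)$, it differs from $\chi_i+Z_i$ by a single term. Each term of (1.1) is $O(\Lambda/N)$, so with high probability

$$|u_i-u_i^j|\le C\Lambda/N,\qquad |u_i|\le CW_i^{1/2}+C\Lambda/N .$$

As $|u_i|\le1$ and $|u_i^j|\le1$, the exceptional event contributes $O(n^{-\lambda})$ to any moment, for every $\lambda$. Therefore

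$$\|u_i-u_i^j\|_p\le C\Lambda/N,\qquad \sum(Eu_i)^2\le CnR.$$

Lemma 6.3 and (5.5) yield

$$\Big\|\sum\varepsilon_iu_i\Big\|_p\le C(nR)^{1/2}+C\Lambda h^{-1/2}\log n\le C\Lambda^{-4}nR\log n .$$

Hence with high probability $T_2=O(\Lambda^{-3}R\log n)$ at every point of a grid.

Now take any $(h,c)$ and any choice of roots. Let $\theta$ be the value of $\hat m_i(x_i)$ at the nearest grid point. Then $|H_i(x_i,\theta)|\le n^{-3}$, so $\hat m_i(x_i)-\theta=O(n^{-2})$ by (2.2). Thus $T_2$ and $R$ differ from their grid values by $O(n^{-2})=o(\Lambda^{-2}R)$. The Borel–Cantelli lemma completes the proof. □

**Lemma 6.3.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent copies of a centred variable $\varepsilon\in L^p$, $p\ge2$, and let $L=2^q\le n$. Let $u_i\in L^p$ be a function of $\{\varepsilon_j:0<|j-i|<L\}$. Suppose that for each $j\ne i$ there is a function $u_i^j$ of the errors other than $\varepsilon_j$ with $\|u_i-u_i^j\|_p\le\beta$. Then*

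$$\Big\|\sum_{i=1}^n\varepsilon_iu_i\Big\|_p\le C\Big\{\sum_{i=1}^n(Eu_i)^2\Big\}^{1/2}+Cq\beta(nL)^{1/2},$$

*where $C$ depends only on $p$ and $\|\varepsilon\|_p$.*

**Proof.** For $0\le k\le q$, obtain $u_{ik}$ from $u_i$ by integrating out every $\varepsilon_j$ with $j\equiv i\pmod{2^k}$. Then $u_{i0}=Eu_i$ and $u_{iq}=u_i$. With $d_{ik}=u_{ik}-u_{i,k-1}$,

$$\sum_i\varepsilon_iu_i=\sum_i\varepsilon_iEu_i+\sum_{k=1}^q\sum_i\varepsilon_id_{ik}.$$

Inequality (5.3) bounds the first sum on the right as required.

Write $E_j$ for integration over $\varepsilon_j$. Since $E_ju_i^j=u_i^j$, we have $\|u_i-E_ju_i\|_p\le2\beta$. In forming $u_{ik}$ we integrate out at most $2L/2^k$ of the variables on which $u_i$ depends. Doing so one at a time expresses $u_i-u_{ik}$ as a sum of terms $E_{j_1}\cdots E_{j_{l-1}}(u_i-E_{j_l}u_i)$. In reverse order these are martingale differences, each of norm at most $2\beta$. So (5.3) gives $\|u_i-u_{ik}\|_p\le C\beta(L/2^k)^{1/2}$, and by the triangle inequality

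$$\|d_{ik}\|_p\le C\beta(L/2^k)^{1/2}.$$

Let $G$ be a residue class modulo $2^k$; it has at most $2n/2^k$ members. For every $i\in G$, the variable $d_{ik}$ is a function of the errors outside $G$. The products $\varepsilon_id_{ik}$, $i\in G$, are therefore martingale differences, with norms $\|\varepsilon\|_p\|d_{ik}\|_p$. By (5.3) again,

$$\Big\|\sum_{i\in G}\varepsilon_id_{ik}\Big\|_p\le C(n/2^k)^{1/2}\,\beta(L/2^k)^{1/2}=C2^{-k}\beta(nL)^{1/2}.$$

Summing over the $2^k$ classes and the $q$ values of $k$ proves the lemma. □
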